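\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\tE}{\tilde{E}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tM}{\tilde{\mathcal{M}}^2}
\newcommand{\tS}{\tilde{\mathcal{S}}^2}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Lower Bounds for the Leader's Cost in Scalar Linear Quadratic Stochastic Stackelberg Games with a Large Gain Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
This paper determines how small the leader's cost can be in the scalar closed-loop linear quadratic stochastic Stackelberg game of Bensoussan, Chen and Sethi, as the bound $K$ on the leader's feedback gain tends to infinity. We assume constant, nondegenerate coefficients and a positive running state weight for the leader. For memoryless strategies, the leader's value is $\gamma/(rK)+O(K^{-2})$. Here $\gamma$ is an explicit function of the data, and $r=1.083\ldots$ is a universal constant obtained from a Bellman function in closed form. If the sign of the follower's control is not random, the best cost is asymptotic to $\gamma/K$. Consequently, for large $K$, no solution of the Riccati system proposed for this game yields an optimal strategy, and observing the Brownian motion saves the leader about $7.7\%$ even when it does not enter the dynamics. If the leader has perfect memory and keeps the Lipschitz bound $K$, the value has exact order $K^{-4/3}$.

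\section{Introduction}\label{sec1}
The leader--follower model goes back to von Stackelberg \cite{S34}. One player commits to a strategy, the other gives a best response, and the first player (she) chooses her commitment with the response of the second (he) in mind. In a differential game, the worth of this commitment depends on what the strategy may react to. An open-loop strategy ignores the state, a memoryless closed-loop strategy reacts to the current state, and a strategy with perfect memory reacts to the whole past of the state.

For deterministic games, strategies with memory have been used to enforce the leader's team optimum; see \cite{BS79}, \cite{BO80} and \cite{PC80}. Memoryless strategies are treated by Papavassilopoulos and Cruz \cite{PC79}. They observe that the value and the slope of the strategy along the trajectory act as two independent controls. The slope, or gain, costs the leader nothing, so it has to be bounded or penalized.

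For stochastic games, Yong \cite{Y02} treats the open-loop linear quadratic problem. Bensoussan, Chen and Sethi \cite{BCS} obtain a maximum principle for memoryless strategies that are adapted to the Brownian filtration. In \cite[Section 5.2]{BCS} they apply it to a scalar linear quadratic game in which the gain is bounded by a constant $K$. Taking the adjoint variables proportional to the state, they arrive at a forward-backward Riccati system. Each solution of that system provides a candidate for the leader's optimal strategy, and solvability is left open. Zhang and Zhang \cite{ZZ} add convex control constraints. Hern\'andez, Hern\'andez-Santib\'a\~nez, Hubert and Possama\"{\i} \cite{HHHP} study path-dependent strategies. In an example with rewards linear in the state, they also compute the memoryless value for a particular gain bound and compare it with other information structures. L\"u, Ma and Wang \cite{LMW} describe the well-posedness of the Hamiltonian system of \cite{BCS} as largely unresolved, and turn to time-consistent equilibria. We know of no earlier work that determines how the leader's value in the game of \cite{BCS} depends on $K$.

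In this paper we answer this question for large $K$, assuming constant coefficients that satisfy condition (H) of section \ref{sec2}. Let $V(K)$ be the leader's value with memoryless strategies. Let $V_0(K)$ be the value when, in addition, the sign of the follower's control is not random. This class contains the deterministic game and all admissible Riccati candidates. Let $V_m(K)$ be the value with perfect memory and Lipschitz constant $K$. Write $\gamma=Q_1x_0^2/(4|B_1|)$, where $x_0$ is the initial state, $Q_1$ is the leader's running state weight and $B_1$ is her control coefficient. We prove that, as $K\to\infty$,
\begin{equation}\label{main}
V_0(K)=\frac{\gamma}{K}+O(K^{-3/2}),\qquad
V(K)=\frac{\gamma}{rK}+O(K^{-2}),\qquad
V_m(K)\asymp K^{-4/3}.
\end{equation}
The number $r=1.083\ldots$ is defined by two explicit equations and does not depend on the data. Thus the best cost in the class that contains the Riccati candidates can be improved by the asymptotic factor $r$, and by no more, within the strategy space of \cite{BCS}. Memory improves it by a further factor of order $K^{1/3}$, and by no more. We do not need to know whether the Riccati system is solvable or whether the infima are attained, and we do not decide these questions.

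The factor $r$ arises as follows. The leader would like the follower to push the state toward zero so hard that it overshoots. In the deterministic game she cannot then make him reverse his control at a low cost. In the stochastic game his control has a martingale part, which she is free to choose and which can carry the control through zero. That lotteries can help under nonconvex incentive constraints is a familiar idea in contract theory \cite{AS88}. To measure the benefit exactly, we use Burkholder's method of special functions \cite{B84}, also called the Bellman function method \cite{NTV}. The particular function that we construct appears to be new.

Section \ref{sec2} defines the three values and normalizes the game. Section \ref{sec3} constructs the Bellman function. Section \ref{sec4} proves the first two formulas in \eqref{main}, and section \ref{sec5} proves the third.

\section{Problem formulation and definition of the values}\label{sec2}
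Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,P)$, with augmented natural filtration $\{\mathcal F_t\}_{0\le t\le T}$. We write $\mathcal M^2$ for the progressively measurable processes that are square integrable on $\Omega\times[0,T]$, and $\mathcal S^2$ for the continuous adapted processes $\psi$ with $E\sup_t|\psi(t)|^2<\infty$. The game of \cite[Section 5.2]{BCS} has the state equation
\begin{equation}\label{state}
dx(t)=[Ax(t)+B_1u+B_2v(t)]dt+Cx(t)dW(t),\qquad x(0)=x_0,
\end{equation}
where the controls take values in $\mathbb R$. The leader chooses $u$ to minimize $J_1$ and the follower chooses $v$ to minimize $J_2$, with
\begin{align*}
J_1&=\frac12E\Big[\int_0^T(Q_1x^2+R_1u^2)dt+G_1x^2(T)\Big],\\
J_2&=\frac12E\Big[\int_0^T(Q_2x^2+R_2v^2)dt+G_2x^2(T)\Big].
\end{align*}
The following condition is in force throughout.

\medskip
\noindent\textbf{(H)} The coefficients are real constants, $x_0B_1B_2\ne0$, $\ Q_1,R_1,R_2>0$, $\ G_1,Q_2,G_2\ge0$, and $Q_2+G_2>0$.
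\medskip

The case $C=0$ is allowed. The follower chooses $v\in\mathcal M^2$. Since he observes $W$ and knows the leader's strategy, state feedback would give him nothing more. We call $(u,v)$ a \emph{response pair} if $v$ minimizes $J_2(u,\cdot)$, and we consider three problems for the leader.

\textbf{Memoryless games:} The space $\mathcal U_K$ consists of the progressively measurable fields $u(\omega,t,x)$ that are $C^1$ in $x$, with $|\partial u/\partial x|\le K$ and $u(\cdot,0)\in\mathcal M^2$. This is the space used in \cite{BCS}, with the integrability made explicit. The value $V(K)$ is the infimum of $J_1$ over the response pairs with $u\in\mathcal U_K$.

\textbf{Memoryless games with a deterministic sign:} A response pair has a \emph{deterministic sign} if, for almost every $t$, either $v(t)\ge0$ a.s.\ or $v(t)\le0$ a.s. The sign may change with $t$. The value $V_0(K)$ is the infimum of $J_1$ over such pairs with $u\in\mathcal U_K$.

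\textbf{Games with perfect memory:} The space $\mathcal U_K^m$ consists of the progressively measurable functionals $u(\omega,t,\xi)$ of a continuous path $\xi$, with $u(\cdot,0)\in\mathcal M^2$ and
$$|u(t,\xi)-u(t,\xi')|\le K\sup_{s\le t}|\xi(s)-\xi'(s)|.$$
The value $V_m(K)$ is the infimum of $J_1$ over the response pairs with $u\in\mathcal U^m_K$.

Clearly $V_m\le V\le V_0$. Our lower bounds hold for every best response. Our upper bounds use affine strategies, to which the best response is unique. Hence the results do not depend on how the follower breaks ties.

We now remove the noise from the state equation. Set
$$\cE(t)=x_0e^{(A-C^2/2)t+CW(t)},\qquad X=\frac{x}{\cE},\qquad U=\frac{B_1u}{\cE},\qquad p=-\frac{B_2v}{\cE},$$
with $u$ evaluated along the trajectory. Then \eqref{state} becomes
\begin{equation}\label{X}
\dot X=U-p,\qquad X(0)=1.
\end{equation}
Let $d\tilde P=e^{2CW(T)-2C^2T}dP$. The process $\tW(t)=W(t)-2Ct$ is a $\tilde P$-Brownian motion that generates the same filtration. The symbols $\tE$, $\tM$, $\tS$ refer to $\tilde P$, and $\|\psi\|^2=\tE\int_0^T\psi^2dt$. Put
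$$\kappa=K|B_1|,\qquad \alpha=2A+C^2,\qquad q=\frac{Q_2B_2^2}{R_2},\qquad g=\frac{G_2B_2^2}{R_2}.$$
Since $\cE^2(t)=x_0^2e^{\alpha t}\,(d\tilde P/dP)|_{\mathcal F_t}$, we have $J_1=\frac12Q_1x_0^2\,I$, and $J_2$ is a positive multiple of $I_2$, where
\begin{align*}
I&=\tE\Big[\int_0^Te^{\alpha t}\Big(X^2+\frac{R_1}{Q_1B_1^2}U^2\Big)dt+\frac{G_1}{Q_1}e^{\alpha T}X^2(T)\Big],\\
I_2&=\tE\Big[\int_0^Te^{\alpha t}(qX^2+p^2)dt+ge^{\alpha T}X^2(T)\Big].
\end{align*}
The cost $J_1=\gamma/K$ corresponds to $I=1/(2\kappa)$. From now on, $L$ and $c$ denote positive constants that may change from line to line. They depend only on the coefficients and on $T$, and $\kappa$ is assumed large in terms of the same quantities. In particular, $\|X\|^2+\|U\|^2\le LI$.

Let $\mathcal H$ be the space of processes $h=\int_0^\cdot\dot h\,dt$ with $\dot h\in\tM$. For $h\in\mathcal H$, the process $\cE h$ solves a linear SDE with forcing $\cE\dot h\in\mathcal M^2$, so it belongs to $\mathcal S^2$. Therefore, given $u\in\mathcal U_K^m$, choosing $v\in\mathcal M^2$ is the same as choosing a path $X\in1+\mathcal H$ and setting $p=U-\dot X$. If the follower replaces $X$ by $X+\delta h$, then $U$ changes to $U+\delta U^\delta$, where
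\begin{equation}\label{Ud}
|U^\delta(t)|\le\kappa\sup_{s\le t}\frac{\cE(s)}{\cE(t)}|h(s)|.
\end{equation}
The right side belongs to $\tM$. Expanding the squares gives
\begin{equation}\label{var}
\frac{I_2(X+\delta h)-I_2(X)}{2\delta}
=\tE\Big[\int_0^Te^{\alpha t}\big(qXh+p(U^\delta-\dot h)\big)dt+ge^{\alpha T}X(T)h(T)\Big]+O(\delta).
\end{equation}
If $u$ is affine in the state path, then $J_2$ is a strictly convex quadratic functional of $v$. In that case a stationary point is the unique best response.

We call $(X,U,p)\in\tS\times\tM\times\tS$ \emph{feasible} if it satisfies \eqref{X} and
\begin{equation}\label{p}
dp=-[(\alpha+k)p+qX]dt+\pi\,d\tW,\qquad p(T)=gX(T),
\end{equation}
for some $\pi\in\tM$ and some progressively measurable $k$ with $|k|\le\kappa$. The next statement is the reduction of \cite{PC79} and \cite{BCS} in our variables.

\begin{prop}\label{reduce}
The triples generated by response pairs with $u\in\mathcal U_K$ are exactly the feasible triples.
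\end{prop}
\begin{proof}
For such a pair let $k(t)=B_1\frac{\partial u}{\partial x}(t,x(t))$. Then $U^\delta\to kh$ in $\tM$ as $\delta\to0$, and the limit of \eqref{var} vanishes for all $h\in\mathcal H$. By Fubini's theorem, this means that for almost every $t$,
$$e^{\alpha t}p(t)=\tE\Big[ge^{\alpha T}X(T)+\int_t^Te^{\alpha s}(kp+qX)ds\,\Big|\,\mathcal F_t\Big].$$
By martingale representation, this is equivalent to \eqref{p} for a version of $p$. Conversely, given a feasible triple, take
$$u(t,x)=B_1^{-1}\big[\cE(t)U(t)+k(t)(x-\cE(t)X(t))\big].$$
This strategy is affine and belongs to $\mathcal U_K$. The same computation shows that $X$ is a stationary point of the follower's cost.
\end{proof}

We will build strategies forward in time on $[0,T/2]$, and use the second half of the horizon to meet the terminal condition.

\begin{prop}\label{close}
Let $X(T/2)$ and $p(T/2)$ be $\mathcal F_{T/2}$-measurable and square integrable under $\tilde P$. There is a control $U$ on $[T/2,T]$, linear in these two variables with deterministic coefficients, such that the solution of
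$$\dot X=U-p,\qquad \dot p=-\alpha p-qX$$
satisfies $p(T)=gX(T)$. The contribution of $[T/2,T]$ to $I$, including the terminal term, is at most $L\tE[X^2(T/2)+p^2(T/2)]$.
\end{prop}
\begin{proof}
There is a bounded deterministic control $U^0$ that steers the system from $(0,0)$ to a point with $p(T)-gX(T)=1$. Indeed, if $q>0$ the system is controllable, and if $q=0$ we have $g>0$ and can take $U^0=-2/(gT)$. Let $\ell$ be the value of $p(T)-gX(T)$ obtained from the given initial data with $U=0$. It is a linear form in those data. The control $U=-\ell U^0$ has the stated properties, and nothing in this construction depends on $\kappa$.
\end{proof}

\section{The Bellman function}\label{sec3}
We first explain what we are looking for. Put $Y=p/\kappa$ and measure time in units of $1/\kappa$. Up to lower-order terms, $\dot X=-Y$, the drift of $Y$ is at most $|Y|$ in absolute value, and the martingale part of $Y$ is free. The cost is $\tE\int_0^\infty X^2dt$. The formal dynamic programming equation is
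$$\min\{x^2-yF_x-|yF_y|,\ F_{yy}\}=0,$$
where $(x,y)$ now denotes a point of the plane. We construct a solution explicitly. The later proofs use only the properties of this solution, and no passage to a limit problem.

For $s>0$ let
$$\Phi(s)=\log s-2s+\frac{s^2}{2},\qquad \Psi(s)=\frac1{2s}+\frac1{2(s+1)}-\log\frac{s+1}{s}.$$
Then $s\Phi'(s)=(1-s)^2$ and $\Psi'(s)=-1/(2s^2(s+1)^2)$. For $0<\theta<1$ put $a=(1-\theta^2)/2$, $b=(1-\theta)^2/2$, and
$$c_+=\frac{2\theta-1}{2a^2(1+b)^2}+\Phi\Big(\frac b{1+b}\Big),\qquad
c_-=\frac1{2a^2(1+a)^2}-\Phi\Big(\frac a{1+a}\Big).$$
The constant $r>1$ is defined, together with $\theta$, by
\begin{equation}\label{r}
\Psi(r)=c_++\frac32,\qquad \Psi(r-1)=c_--\frac32.
\end{equation}

\begin{prop}\label{root}
System \eqref{r} has a solution with $0.6438<\theta<0.6439$ and $1.0831<r<1.0833$.
\end{prop}
\begin{proof}
Direct evaluation gives the following values, each with an error below $10^{-4}$:
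$$
\begin{array}{c|cc}
\theta&c_++\frac32&c_--\frac32\\ \hline
0.6438&0.0469&3.9031\\
0.6439&0.0482&3.9051
\end{array}
\qquad\qquad
\begin{array}{c|cc}
r&\Psi(r)&\Psi(r-1)\\ \hline
1.0831&0.0476&3.9109\\
1.0833&0.0476&3.8986
\end{array}
$$
The function $c_-$ decreases in $a$, so it increases in $\theta$, while $\Psi$ is strictly decreasing. Hence the second equation defines a continuous function $r(\theta)\in(1.0831,1.0833)$ on $[0.6438,0.6439]$. The function $c_++\frac32-\Psi(r(\theta))$ is negative at the left endpoint and positive at the right endpoint.
\end{proof}

We fix such a solution. Theorem \ref{thm:main} will show that $r$ does not depend on this choice. Divide $\mathbb R^2\setminus\{0\}$ into three double cones,
$$\Gamma=\Big\{-a<\frac yx<b\Big\},\qquad
\Gamma_+=\Big\{b\le\frac yx\le r\Big\},\qquad
\Gamma_-=\Big\{-\frac1a\le\frac xy\le\frac1r\Big\}.$$
Define $F(0,0)=0$ and
\begin{equation}\label{F}
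F(x,y)=
\begin{cases}
\dfrac{\theta^2x^2-2xy}{2a^2}&\text{on }\Gamma,\\[3mm]
(y\pm x)^2\Big[c_\pm\mp\Phi\Big(\dfrac{y}{y\pm x}\Big)\Big]&\text{on }\Gamma_\pm.
\end{cases}
\end{equation}

\begin{prop}\label{bell}
The function $F$ is well defined and has the following properties.
\begin{enumerate}
\item[(i)] It is $C^1$ with a Lipschitz gradient. Moreover, $c|z|^2\le F(z)\le L|z|^2$ and $|\nabla F(z)|\le L|z|$ for $z=(x,y)\in\mathbb R^2$.
\item[(ii)] It is convex in $y$, and $F_{yy}=0$ on the open set $\Gamma$.
\item[(iii)] $\min_yF(1,y)=F(1,r)=1/(2r)$.
\item[(iv)] The function $H=x^2-yF_x-|yF_y|$ is nonnegative and vanishes outside $\Gamma$.
\end{enumerate}
\end{prop}
\begin{proof}
Each expression in \eqref{F} is even, homogeneous of degree two, and smooth on the closure of its cone away from the origin. Write $f(y)=F(1,y)$, so that $F_x(1,y)=2f-yf'$.

On $[-a,b]$ the first expression has $f'=-1/a^2$, and it gives
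\begin{equation}\label{H}
a^2H(1,y)=a^2-\theta^2y+y^2-|y|=
\begin{cases}
(a+y)^2,&-a\le y\le0,\\
(b-y)\big(\frac12(1+\theta)^2-y\big),&0\le y\le b.
\end{cases}
\end{equation}
This is nonnegative and vanishes at both endpoints.

On $\Gamma_\pm$ put $s=y/(y\pm x)$. The vector field $-y\partial_x\pm y\partial_y$ annihilates $y\pm x$ and sends $s$ to $\pm s$. Since $s\Phi'(s)=(1-s)^2$, we obtain
\begin{equation}\label{transport}
x^2-yF_x\pm yF_y=0\quad\text{on }\Gamma_\pm.
\end{equation}
At $x=1$, this equation and its derivative read
\begin{equation}\label{ode}
y(y\pm1)f'=2yf-1,\qquad y(y\pm1)f''=2f\mp f'.
\end{equation}

We next match the pieces. The definitions of $c_+$ and $c_-$ say that $f$ is continuous at $b$ and $-a$, with $f(b)=(2\theta-1)/(2a^2)$ and $f(-a)=1/(2a^2)$. By \eqref{H}, the affine piece satisfies the first equation in \eqref{ode} at $b$ with the upper sign, and at $-a$ with the lower sign. Thus $f'$ is also continuous at these points. The identities
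\begin{align*}
\frac1{2r(r+1)^2}+\Phi\Big(\frac r{r+1}\Big)&=\Psi(r)-\frac32,\\
\frac1{2r(r-1)^2}-\Phi\Big(\frac r{r-1}\Big)&=\Psi(r-1)+\frac32
\end{align*}
and \eqref{r} show that both adjacent pieces have $f(r)=1/(2r)$. By \eqref{ode}, both have $f'(r)=0$. Hence $F$ is $C^1$. Its second derivatives are bounded on each cone by homogeneity, so its gradient is Lipschitz.

For convexity, differentiate \eqref{F} twice. On $\Gamma_\pm$ we find
$$F_{yy}=2c_\pm\mp\Lambda(s),\qquad \Lambda=2\Phi+2(1-s)\Phi'+(1-s)^2\Phi''.$$
Since $\Lambda'=(1-s)^2\Phi'''=2(1-s)^2/s^3$, the function $\Lambda$ is strictly increasing. On $\Gamma_+$, therefore, $F_{yy}$ is smallest where $s$ is largest, namely at $y/x=r$. There \eqref{ode} gives $r(r+1)f''=1/r>0$. On $\Gamma_-$ the variable $s$ ranges over $[a/(1+a),r/(r-1)]$, so $F_{yy}$ is smallest at $y/x=-a$. There $2f+f'=0$, and \eqref{ode} gives $f''=0$. This proves (ii), and (iii) follows from $f'(r)=0$.

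By (iii), $F(x,y)\ge x^2/(2r)$. Also $2F(0,1)=F_{yy}(0,1)=\Lambda(1)-\Lambda(a/(1+a))>0$. Thus $F$ is positive away from the origin, and homogeneity completes (i).

Finally, $f'\le0$ to the left of $r$ and $f'\ge0$ to the right. Hence $yF_y\le0$ on $\Gamma_+$ and $yF_y\ge0$ on $\Gamma_-$. Equation \eqref{transport} now says that $H=0$ on these cones. Together with \eqref{H}, this proves (iv).
\end{proof}

Although $F$ is not $C^2$, It\^o's formula is available in the following form. Suppose $Z=(X,Y)$ has components in $\tS$, with $dX=\mu_1dt$ and $dY=\mu_2dt+\nu\,d\tW$, where $\mu_1,\mu_2,\nu\in\tM$. For every nonnegative $\chi\in C^1[0,T]$,
\begin{equation}\label{ito}
\chi(t)\tE F(Z(t))\ge\chi(0)F(Z(0))+\tE\int_0^t\big[\dot\chi F(Z)+\chi\big(F_x(Z)\mu_1+F_y(Z)\mu_2\big)\big]ds.
\end{equation}
Equality holds if $\nu=0$ whenever $Z\notin\Gamma$. To see this, apply It\^o's formula to a mollification of $F$ by an even kernel of compact support. The stochastic integral is a martingale by (i). The mollified functions and their gradients converge uniformly. Their second derivatives in $y$ are nonnegative, are uniformly bounded, and tend to zero pointwise on $\Gamma$. Both assertions follow by dominated convergence.

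\section{Memoryless closed-loop Stackelberg games}\label{sec4}
For a feasible triple put $Y=p/\kappa$ and $Z=(X,Y)$. Then $Z(0)$ is deterministic, $X(0)=1$, and
\begin{equation}\label{Z}
dX=(U-\kappa Y)dt,\qquad dY=-\Big[(\alpha+k)Y+\frac q\kappa X\Big]dt+\frac\pi\kappa\,d\tW.
\end{equation}
Both lower bounds of this section rest on the following estimates.

\begin{prop}\label{apriori}
Every feasible triple satisfies
\begin{equation}\label{est}
\|Y\|^2\le L\Big(\frac{F(Z(0))}{\kappa}+I\Big),\qquad
\Big(1-\frac L\kappa\Big)F(Z(0))\le(\kappa+L)I.
\end{equation}
\end{prop}
\begin{proof}
The drift of $e^{\alpha t}pX$ is $e^{\alpha t}(pU-p^2-kpX-qX^2)$, and its terminal value is nonnegative. Hence
$$\tE\int_0^Te^{\alpha t}p^2dt\le p(0)+\tE\int_0^Te^{\alpha t}|p|\,(|U|+\kappa|X|)dt.$$
Young's inequality gives $\|p\|^2\le L(|p(0)|+\kappa^2I)$. Since $|Y(0)|\le|Z(0)|^2\le LF(Z(0))$, the first estimate follows.

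By Proposition \ref{bell}(iv) and $|k|\le\kappa$, we have $-\kappa YF_x-kYF_y\ge-\kappa X^2$. Apply \eqref{ito} on $[0,T]$ with $\chi(t)=e^{\alpha t}(1-t/T)$, and bound the remaining terms by Proposition \ref{bell}(i). This yields
$$F(Z(0))\le\kappa\,\tE\int_0^Te^{\alpha t}X^2dt+L\big(\|X\|^2+\|Y\|^2+\|U\|^2\big).$$
Inserting the first estimate gives the second.
\end{proof}

\subsection{The case of a deterministic sign}
\begin{thm}\label{thm:det}
Under (H), as $K\to\infty$,
$$V_0(K)=\frac{Q_1x_0^2}{4|B_1|K}+O(K^{-3/2}).$$
\end{thm}
\begin{proof}
Let $\lambda=\kappa+O(1)$ be the positive root of $\lambda^2=(\alpha+\kappa)\lambda+q$. On $[0,T/2]$ take $U=0$, $k=\kappa$, $X=e^{-\lambda t}$ and $p=\lambda X$, and continue by Proposition \ref{close}. This is a deterministic feasible triple with
$$I\le\frac1{2\lambda-\alpha}+L\lambda^2e^{-\lambda T}=\frac1{2\kappa}+O(\kappa^{-2}).$$

For the lower bound, consider a response pair with a deterministic sign. Then $\tE|p|=|\tE p|$ for almost every $t$. The triple $(\tE X,\tE U,\tE p)$ is therefore feasible, with gain $\tE[kp]/\tE p$, taken to be zero when $\tE p=0$. By Jensen's inequality its cost is no larger. So we may assume that $X,U,p,k$ are deterministic, and also that $I\le1/\kappa$. By \eqref{est},
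\begin{equation}\label{small}
\|X\|+\|Y\|+\|U\|\le L\kappa^{-1/2}.
\end{equation}
The function $D=Y-X$ satisfies
$$\dot D=(\kappa-k)Y-\alpha Y-\frac q\kappa X-U.$$
By \eqref{small}, it can decrease by at most $\eta=L\kappa^{-1/2}$ over any interval on which $Y\ge0$.

Suppose that $t\le T/2$, $X(t)\ge0$ and $D(t)>\eta$. Then $Y(t)>0$, and we claim that $Y>0$ on $[t,T]$. If $\tau$ were its first zero, then $-X(\tau)=D(\tau)\ge D(t)-\eta>0$. Just before $\tau$ we would have $X<0$, hence $\dot Y\ge-(\alpha+k)Y$, which rules out $Y(\tau)=0$. This proves the claim. It follows that $D\ge D(t)-\eta$ on $[T/2,T]$, and \eqref{small} gives $D(t)\le L\kappa^{-1/2}$.

Thus $D(t)\le L\kappa^{-1/2}$ whenever $t\le T/2$ and $X(t)\ge0$. Integrating $\dot X=-\kappa X-\kappa D+U$, we obtain
$$|X(t)|\ge e^{-\kappa t}-L\kappa^{-1/2}$$
for $t\le T/2$, up to the first zero of $X$. After that zero the right side is negative, so the inequality holds on all of $[0,T/2]$. Consequently,
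$$I\ge\int_0^{T/2}e^{\alpha t}\big(e^{-2\kappa t}-L\kappa^{-1/2}e^{-\kappa t}\big)dt\ge\frac1{2\kappa}-L\kappa^{-3/2}.$$
Multiplying both bounds by $Q_1x_0^2/2$ finishes the proof.
\end{proof}

\begin{rem}\label{rem:det}
If $C=0$, the strategy used for the upper bound does not depend on $\omega$. Moreover, a best response in the deterministic game is optimal for each $\omega$, so it remains a best response among adapted controls. Theorem \ref{thm:det} therefore also gives the asymptotics of the leader's value in the deterministic game, in which neither player observes $W$.
\end{rem}

\subsection{The general case}
\begin{thm}\label{thm:main}
Under (H), as $K\to\infty$,
$$V(K)=\frac{Q_1x_0^2}{4r|B_1|K}+O(K^{-2}),$$
where $r=1.083\ldots$ is given by Proposition \ref{root}.
\end{thm}
\begin{proof}
For every feasible triple, Proposition \ref{bell}(iii) gives $F(Z(0))\ge1/(2r)$. By \eqref{est},
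$$I\ge\frac1{2r\kappa}-\frac L{\kappa^2}.$$

We now construct a feasible triple that matches this bound. For $z=(x,y)$, let $w(z)$ be the point of $[-|y|,|y|]$ nearest to $\kappa F_y(z)$, and let $\sigma(z)$ be the distance from $z$ to $\mathbb R^2\setminus\Gamma$. Both functions are Lipschitz. They satisfy
\begin{equation}\label{ws}
|yF_y|-wF_y\le\frac{y^2}\kappa,\qquad H(z)\le L\sigma(z)|z|.
\end{equation}
In the first inequality, the left side vanishes if $\kappa|F_y|\ge|y|$, and is at most $|yF_y|\le y^2/\kappa$ otherwise. The second holds because $H$ vanishes outside $\Gamma$, $\sigma(z)\le|z|$, and $|H(z)-H(z')|\le L(|z|+|z'|)|z-z'|$.

On $[0,T/2]$, let $Z=(X,Y)$ be the strong solution of
\begin{equation}\label{sde}
\left\{
\begin{aligned}
dX&=-\kappa Y\,dt,\\
dY&=-\Big[\kappa w(Z)+\alpha Y+\frac q\kappa X\Big]dt+\kappa^2\sigma(Z)\,d\tW,\\
Z(0)&=(1,r).
\end{aligned}\right.
\end{equation}
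This is \eqref{Z} with $U=0$ and $k=\kappa w(Z)/Y$, where $k=0$ if $Y=0$. In particular, $|k|\le\kappa$. Continuing by Proposition \ref{close}, we obtain a feasible triple.

Let $\mathcal A$ be the generator of \eqref{sde}. Since $\sigma$ vanishes outside $\Gamma$, equality holds in \eqref{ito}, and $\mathcal AF$ has no second-order term. By \eqref{ws},
$$\mathcal AF\le\kappa(H-x^2)+L|z|^2\le-\kappa x^2+\kappa^2\sigma^2+L|z|^2.$$
Using $|w|\le|y|$ and $\kappa\ge|\alpha|$, we also have
\begin{align*}
\mathcal A(y^2)&\ge\kappa^4\sigma^2-L\kappa|z|^2,\\
\mathcal A(xy)&\le-\kappa y^2+2\kappa|xy|\le-\frac\kappa2y^2+2\kappa x^2.
\end{align*}
Hence the function $F^\delta=F-\kappa^{-2}y^2+\delta xy$, with $\delta\ge0$, satisfies
\begin{equation}\label{lyap}
\mathcal AF^\delta\le-\kappa(1-2\delta)x^2-\frac{\kappa\delta}2y^2+L|z|^2.
\end{equation}
By Proposition \ref{bell}(i), we can fix $\delta_0\in(0,1/4)$, independent of $\kappa$, such that $F^0$ and $F^{\delta_0}$ lie between $c|z|^2$ and $L|z|^2$ for large $\kappa$. With $\delta=\delta_0$, inequality \eqref{lyap} gives $\mathcal AF^{\delta_0}\le-c\kappa F^{\delta_0}$. Therefore
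\begin{equation}\label{decay}
\tE|Z(t)|^2\le Le^{-c\kappa t},\qquad 0\le t\le T/2.
\end{equation}
Next apply It\^o's formula to $e^{\alpha t}F^0(Z)\ge0$, and use \eqref{lyap} with $\delta=0$. We get
$$\kappa\,\tE\int_0^{T/2}e^{\alpha t}X^2dt\le F(1,r)+L\,\tE\int_0^{T/2}|Z|^2dt\le\frac1{2r}+\frac L\kappa.$$
By \eqref{decay} and Proposition \ref{close}, the rest of the cost is at most $L\kappa^2e^{-c\kappa T/2}$. Thus $I\le1/(2r\kappa)+L/\kappa^2$, and Proposition \ref{reduce} completes the proof.
\end{proof}

We can now compare the value with the candidates of \cite[Section 5.2]{BCS}. There, a solution $(\xi,\eta,\zeta)$ of the Riccati system determines a state process $x^*$ through
\begin{equation}\label{cand}
dx^*=[A-R_1^{-1}B_1^2\eta-R_2^{-1}B_2^2\zeta]x^*dt+Cx^*dW,\qquad x^*(0)=x_0.
\end{equation}
It also determines an affine strategy for which $x^*$ solves the follower's optimality system. We call the candidate admissible if the controls of both players along $x^*$ belong to $\mathcal M^2$. It then forms a response pair with state $x^*$.

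\begin{cor}\label{cor}
Assume (H). Every response pair with $u\in\mathcal U_K$ whose state satisfies $x_0x(t)\ge0$ a.s.\ for all $t$ has
$$J_1\ge\big(r-O(K^{-1/2})\big)V(K),$$
uniformly over such pairs. In particular, for all large $K$, every admissible candidate obtained from a deterministic or random solution of the Riccati system costs more than $1.08\,V(K)$.
\end{cor}
\begin{proof}
If $X\ge0$, the linear equation \eqref{p} gives
$$p(t)=\tE\Big[e^{\int_t^T(\alpha+k)}gX(T)+\int_t^Te^{\int_t^s(\alpha+k)}qX(s)ds\,\Big|\,\mathcal F_t\Big]\ge0.$$
So the pair has a deterministic sign, and Theorems \ref{thm:det} and \ref{thm:main} apply. The solution of \eqref{cand} is $x_0$ times an exponential, so it keeps the sign of $x_0$.
\end{proof}

\begin{rem}
The leading term in Theorem \ref{thm:main} does not involve $C$. By Remark \ref{rem:det}, when $C=0$ the ratio of $V(K)$ to the value of the deterministic game tends to $1/r=0.923\ldots$. In this case the leader uses $W$ only as a randomizing device. She gains although the follower observes $W$ as well as she does.
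\end{rem}

\section{Stackelberg games with perfect memory}\label{sec5}
With memory, a deviation at time $s$ can be penalized at any later time $t$, and the effect of the penalty is proportional to $|p(t)|$. The leader can therefore keep the follower busy with small, fast oscillations, and use them to enforce a much stronger initial push. Oscillations of amplitude $\eps$ and frequency of order $\kappa$ cost her about $\eps^2$. They support an initial speed of order $\kappa^2\eps$, so the initial descent costs about $1/(\kappa^2\eps)$. The two costs balance at $\eps=\kappa^{-2/3}$. We now prove that this order can be achieved and cannot be improved.

\begin{thm}\label{thm:mem}
Under (H), there are constants $c_1,c_2>0$, depending only on the data of the game, such that for all large $K$,
$$c_1K^{-4/3}\le V_m(K)\le c_2K^{-4/3}.$$
\end{thm}
\begin{proof}
\emph{The lower bound.} Take a response pair with $u\in\mathcal U_K^m$ and put $\eps=\sqrt I>0$. We may assume that $\eps$ is below a small fixed constant, since otherwise there is nothing to prove. Then $\|X\|+\|U\|\le L\eps$. Let $\phi$ be the odd function with
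$$\phi'(s)=\frac{\eps^{1/2}}{(\eps+|s|)^{3/2}}+\frac1{1+s^2}.$$
We have $|\phi|\le4$ and $\phi'\le2/\eps$, and $\phi'\ge1/2$ on $[0,1]$. Define
$$\Theta(t)=\sup_{s\le t}\frac{\cE(s)}{\cE(t)},\qquad
N=\tE\int_0^T\Theta|p|\,dt,\qquad
M=\tE\int_0^T\phi'(X)(p^2+\dot X^2)dt.$$
Since $1\le\Theta\le L\exp(2|C|\sup_t|\tW(t)|)$, we have $\tE\int_0^T\Theta^8dt\le L$. Both $M$ and $N$ are finite.

Let the follower deviate in the direction $h=\phi(1)-\phi(X)\in\mathcal H$. Since $|h|\le8$, inequality \eqref{Ud} gives $|U^\delta|\le8\kappa\Theta$. By \eqref{X}, $\tE\sup_t|X(t)|\le L+N$. The left side of \eqref{var} is nonnegative for $\delta>0$, so letting $\delta\downarrow0$ gives
$$\tE\int_0^Te^{\alpha t}p\dot h\,dt\le L(\kappa N+1).$$
Now $p\dot h=\phi'(X)p(p-U)=\frac12\phi'(X)(p^2+\dot X^2-U^2)$, and $\tE\int_0^T\phi'(X)U^2dt\le L\eps$. Hence $M\le L(\kappa N+1)$. On the other hand, the Cauchy--Schwarz and H\"older inequalities give
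\begin{align*}
N^2&\le M\,\tE\int_0^T\frac{\Theta^2}{\phi'(X)}dt\\
&\le M\eps^{-1/2}\Big(\tE\int_0^T\Theta^8dt\Big)^{1/4}\Big(\tE\int_0^T(\eps+|X|)^2dt\Big)^{3/4}\le LM\eps.
\end{align*}
Combining the two inequalities, we obtain
\begin{equation}\label{Mup}
M\le L(\kappa^2\eps+1).
\end{equation}

If $X$ never reaches $1/2$, then $\int_0^TX^2dt\ge T/4$. This event has $\tilde P$-probability at most $L\eps^2\le1/2$. On its complement,
$$\int_0^T|X|\sqrt{\phi'(X)}\,|\dot X|\,dt\ge\int_{1/2}^1\frac{s}{\sqrt2}\,ds\ge\frac14.$$
Taking expectations and using the Cauchy--Schwarz inequality, we get $1/8\le\|X\|\sqrt M$. Thus $M\ge c\eps^{-2}$. As $\eps$ is small, \eqref{Mup} now gives $\eps^3\ge c\kappa^{-2}$, that is, $I\ge c\kappa^{-4/3}$.

\medskip
\emph{The upper bound.} This time set
$$\lambda=\frac\kappa6,\qquad
\eps=\Big(\frac{10e^{|A|T}}{T\lambda^2}\Big)^{1/3},\qquad
n=2\Big\lfloor\frac{\lambda T}8\Big\rfloor,\qquad
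t_j=\eps^2+\frac j\lambda\quad(0\le j\le n).$$
For large $\kappa$ we have $t_n\le T/3$ and $t_n-t_0\ge T/5$. We define a deterministic path $X$ as follows. On $[0,t_n]$ it is the linear interpolation of $X(0)=1$, of $X(t_j)=\eps$ for even $j$, and of $X(t_j)=2\eps$ for odd $j$. On $[t_n,T/2]$ it equals $\eps e^{-\lambda(t-t_n)}$. On $[0,T/2]$ we put $U=0$ and $p=-\dot X$, and we continue by Proposition \ref{close}. Then
\begin{equation}\label{memcost}
I\le L\eps^2+L\lambda^2e^{-\lambda T/3}\le L\kappa^{-4/3}.
\end{equation}

It remains to make this path the follower's best response. The function $p$ does not vanish on $[0,T/2]$, and $|p|=\lambda\eps$ on $(t_0,t_n)$. Its only discontinuities are the jumps $\Delta_j=p(t_j+)-p(t_j-)$, $0\le j<n$. They satisfy $|\Delta_0|\le2\eps^{-2}$ and $|\Delta_j|=2\lambda\eps$ for $j\ge1$. Away from the points $t_j$, let
$$k=-\frac{\dot p+\alpha p+qX}{p}\quad\text{on }[0,T/2],\qquad k=0\quad\text{on }(T/2,T].$$
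Since $|\dot p/p|\le\lambda$ and $|X/p|\le1$ on $[0,T/2]$, we have $|k|\le2\lambda$.

Let $S_0=(t_0,t_n)$ and $S_j=(t_j,t_{j+1})$ for $1\le j<n$. Define $\beta_j=0$ outside $S_j$, and
$$\beta_j(t)=-\frac{\Delta_j\,e^{-A(t-t_j)}}{|S_j|\,p(t)},\qquad t\in S_j.$$
Then $|\beta_0|\le10e^{|A|T}/(T\lambda\eps^3)=\lambda$, and $|\beta_j|\le2\lambda e^{|A|/\lambda}\le3\lambda$ for $j\ge1$. The intervals $S_j$ with $j\ge1$ are disjoint, so $|k|+\sum_j|\beta_j|\le6\lambda=\kappa$. With $\bar x=\cE X$, the affine strategy
$$u(t,\xi)=B_1^{-1}\Big[\cE(t)U(t)+k(t)\big(\xi(t)-\bar x(t)\big)+\sum_{j=0}^{n-1}\beta_j(t)\big(\xi(t_j)-\bar x(t_j)\big)\Big]$$
therefore belongs to $\mathcal U_K^m$. For this strategy,
$$U^\delta(t)=k(t)h(t)+\sum_j\beta_j(t)\frac{\cE(t_j)}{\cE(t)}h(t_j).$$

We evaluate the expectation in \eqref{var}. Integrating by parts, and using the definition of $k$ and $p(T)=gX(T)$, we find
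$$\int_0^Te^{\alpha t}\big(qXh+p(kh-\dot h)\big)dt+ge^{\alpha T}X(T)h(T)=\sum_je^{\alpha t_j}\Delta_jh(t_j).$$
Moreover, $\tE[\cE(t_j)/\cE(t)\,|\,\mathcal F_{t_j}]=e^{-(A+C^2)(t-t_j)}$ for $t\ge t_j$. So the term containing $\beta_j$ equals
$$e^{\alpha t_j}\tE[h(t_j)]\int_{S_j}e^{A(t-t_j)}p(t)\beta_j(t)\,dt=-e^{\alpha t_j}\Delta_j\tE[h(t_j)].$$
These contributions cancel for every $h\in\mathcal H$. Hence $X$ is a stationary point of the follower's cost, and it is his unique best response. The upper bound follows from \eqref{memcost}.
\end{proof}

\begin{rem}
Theorems \ref{thm:main} and \ref{thm:mem} give $V(K)/V_m(K)\asymp K^{1/3}$. Under (H), the restriction to memoryless strategies thus costs the leader an unbounded factor, although her Lipschitz constant is the same in both games. We have not determined whether $K^{4/3}V_m(K)$ converges.
\end{rem}

\end{document}
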